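# Exact Emulation of White-Noise Links by Randomized Event Triggering for Continuous-Time Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered sensor networks rebuild continuous signals from discrete messages and pass them to filters designed for white noise. The reconstruction error is normally neither white nor independent of the signal. We show that this mismatch can be removed, provided that messages are lossless and delay-free and each sender shares a random seed with its neighbors. We construct a triggering mechanism whose output is exactly the transmitted signal plus independent white Gaussian noise of any prescribed intensity $r>0$. This holds for continuously differentiable signals in networks with Lipschitz dynamics, including feedback loops, and we give a formula for the expected number of events. For a single link without feedback, exactness with finitely many expected events is possible for continuous signals that are Hölder in the mean with exponent above $1/2$, and impossible for a Wiener process. For outputs of linear stochastic systems with relative degree $d\ge2$, the minimum event frequency has order $r^{-1/(2d)}$ as $r\to0$, and no signal-independent schedule is exact. For detectable and stabilizable plants on connected undirected graphs, we obtain a distributed filter with exactly Gaussian errors. Under a large frequency budget $F$, its covariance is within $O(1/F)$ of that of the stationary centralized Kalman-Bucy filter.

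## 1. Introduction

A sensor network can estimate the state of a plant that none of its nodes observes on its own. In continuous time, this is usually done by combining a consensus algorithm with a Kalman-Bucy filter (Olfati-Saber, 2005; Kim et al., 2016; Battilotti et al., 2020). When the nodes exchange continuous signals, possibly corrupted by white noise, the whole network is a linear Gaussian system. Its error distribution and its optimal filters can then be computed exactly.

Digital networks exchange discrete messages, and event-triggering mechanisms are used to keep their number low. The price is that the linear Gaussian description is lost. Perez-Salesa et al. (2023) rebuild a continuous average measurement at each node from event-triggered broadcasts and use it to drive a Kalman-Bucy filter. They note in their Remark 2 that this is an approximation, because the filter does not model the error caused by the events. Their architecture raises a basic question: can a signal rebuilt from finitely many messages be an actual continuous-time measurement in white noise?

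Earlier works answer related questions. The usual approach is to bound the triggering error and prove stability (Trimpe, 2017; Battistelli et al., 2018). In discrete time, the stochastic triggers of Han et al. (2015) keep the posterior Gaussian, with a covariance that depends on the realized events. For quantization, subtractive dither makes the error independent of the signal (Schuchman, 1964), which has been used in sensor fusion to match the first two moments of a Gaussian channel (Jung et al., 2021). Channel simulation goes further and uses shared randomness to reproduce a prescribed noise law (Harsha et al., 2010; Li and El Gamal, 2018). These methods encode a sample or a block after it has been observed, so a direct application in continuous time needs either a delay or infinitely many messages. Continuous-time studies of event-based encoding address the mean-square error and do not prescribe the law of the error process (Åström and Bernhardsson, 2002; Guo and Kostina, 2021; Cuvelier et al., 2023).

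We answer the question affirmatively, assuming ideal messages and shared randomness.

- A network with Lipschitz dynamics that sends continuously differentiable signals over white-noise links has an event-triggered implementation with exactly the same law (Theorem 1).
- For a single link without feedback, the critical Hölder exponent for exactness with finitely many expected events is $1/2$. Itô signals with continuous coefficients and a nonzero martingale part are excluded (Theorem 2).
- For such a link carrying the output of a linear stochastic system, our mechanism attains the optimal order of the event frequency at small noise. Time-triggered links are never exact (Theorem 3).
- For detectable and stabilizable plants on connected undirected graphs, we obtain a distributed filter with Gaussian errors and a covariance that can be computed offline. It approaches the stationary centralized filter (Theorem 4).

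We are not aware of an earlier exact, zero-delay emulation of a continuous-time Gaussian channel by finitely many messages. Several ingredients of the construction are known. The receiver uses an all-pass, or noncanonical, representation of a Wiener process (Jeulin and Yor, 1990). The form of the event intensity comes from the bouncy particle sampler (Peters and de With, 2012; Bouchard-Côté et al., 2018). Preserving a moving distribution through rare updates is the idea of the lazy algorithms of Kalai and Vempala (2005). Hidden states with a prescribed law given the past output appear in Rogers and Pitman (1981) and O'Connell and Yor (2001).

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $[x]_+=\max(x,0)$. We write $\varphi$ for the standard Gaussian density on $\mathbb R^m$ and $\Phi$ for the scalar standard Gaussian distribution function. Wiener processes are standard unless stated otherwise. The letter $c$ denotes a positive constant whose value may change between occurrences.

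## 2. Problem Statement

Consider a plant observed by $N$ sensors,

$$
dx=Ax\,dt+B\,dw,\qquad dy_i=C_ix\,dt+R_i^{1/2}dv_i. \tag{1}
$$

Here $x\in\mathbb R^n$, $R_i\succ0$, and the Wiener processes $w,v_1,\dots,v_N$ and the Gaussian vector $x(0)$ are independent. The sensors form a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of node $i$. The filtration $\mathcal F_t$ describes the exogenous randomness. For (1), it is generated by $x(0)$, $w$ and the $v_i$. Theorems 1 and 2 allow an arbitrary filtration.

A *white-noise link* with intensity $r>0$ turns a continuous signal $z(t)\in\mathbb R^m$ into

$$
dY=z\,dt+\sqrt r\,dW,\qquad Y(0)=0, \tag{2}
$$

where $W$ is a Wiener process independent of $\mathcal F_\infty$.

In an *event-triggered link*, the sender and the receivers share a seed $\vartheta$ that is independent of $\mathcal F_\infty$. The sender broadcasts a message at time zero and at later event instants. Messages arrive without loss or delay. The number $e(I)$ of events in a bounded interval $I\subset(0,\infty)$ must be almost surely finite. If $M_t$ is the list of time-stamped messages sent up to time $t$, the receivers produce

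$$
Y(t)=\Psi(t,\vartheta,M_t)
$$

for some measurable map $\Psi$.

The link is *without feedback* if $z$ is adapted to $\mathcal F_t$. In that case, causality means that $M_t$ is measurable with respect to $\sigma(\vartheta)\vee\mathcal F_t$. No other restriction is placed on the trigger or the messages. The link is *exact* if its output satisfies (2) for a Wiener process $W$ independent of $\mathcal F_\infty$.

The goal is to construct exact links with few events, and to keep them exact in a network where each transmitted signal depends on the outputs of the other links.

## 3. White-Noise Links under Event-Triggered Communication

In our proposal, the receivers generate the noise themselves, using a first-order filter driven by the seed. The state of this filter stands in for the signal. The sender runs a copy of the filter and occasionally resets its state. The resets are designed so that, given the past of the signal and of the output, the state is always Gaussian and centered at the current value of the signal.

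### 3.1 Event-Triggered Link

Let $z$ be continuously differentiable. Choose $\gamma>0$ and set $\sigma=\sqrt{2\gamma r}$. The seed contains a Wiener process $b$ in $\mathbb R^m$. Between events, the sender and the receivers run

$$
da=(u-\gamma a)\,dt-2\gamma\sqrt r\,db,\qquad dY=a\,dt+\sqrt r\,db. \tag{3}
$$

The continuous signal $u$ is a prediction of $\dot z+\gamma z$ computed from the past of $Y$. It only affects the number of events, and $u=0$ is allowed. The sender also computes

$$
\xi=\frac{a-z}{\sigma},\qquad \psi=\frac{\dot z+\gamma z-u}{\sigma}.
$$

Let $E_1,E_2,\dots$ be independent exponential thresholds with mean one. The event instants are $\tau_0=0$ and

$$
\tau_{k+1}=\inf\Big\{t>\tau_k:\ \int_{\tau_k}^t[-\psi^\top\xi]_+\,ds\ge E_{k+1}\Big\}. \tag{4}
$$

At time zero, the sender draws $\xi$ from $\varphi$. At each later event, it draws a new value of $\xi$ from the density

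$$
g_\psi(\xi)=\frac{\sqrt{2\pi}}{\|\psi\|}\,[\psi^\top\xi]_+\,\varphi(\xi). \tag{5}
$$

In both cases it broadcasts $a=z+\sigma\xi$, and every copy of (3) restarts from this value of $a$, with $Y$ kept continuous. The density (5) describes a Rayleigh variable along $\psi$ and standard Gaussian variables in the orthogonal directions. Almost surely, no event after time zero occurs while $\psi=0$. The process $b$, the thresholds and the variables used for the draws are mutually independent.

**Remark 1.** If $\psi\equiv0$, no events occur. The transfer function from $\sqrt r\,\dot b$ to $\dot Y-z$ is then $(s-\gamma)/(s+\gamma)$, so the error is white. A nonzero $\psi$ pushes $\xi$ in the direction $-\psi$. Rule (4) removes probability on that side, and (5) restores it on the other.

### 3.2 Distributed Filter

Let $C$ stack the matrices $C_i$, and suppose that $(A,C)$ is detectable and $(A,B)$ is stabilizable. Let $P$ be the stabilizing solution of

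$$
AP+PA^\top+BB^\top-\sum_iPC_i^\top R_i^{-1}C_iP=0,
$$

and set $K_i=PC_i^\top R_i^{-1}$. Then $A_c=A-\sum_iK_iC_i$ is Hurwitz. If $x(0)\sim\mathcal N(x_0,P)$, the centralized Kalman-Bucy filter is

$$
d\hat x=A\hat x\,dt+\sum_iK_i(dy_i-C_i\hat x\,dt),\qquad \hat x(0)=x_0,
$$

and its error covariance is $P$. For a gain $\kappa>0$, node $i$ runs

$$
\begin{aligned}
d\hat x_i&=A\hat x_i\,dt+NK_i(dy_i-C_i\hat x_i\,dt)+\kappa\sum_{j\in\mathcal N_i}(dY_j-dY_i),\\
\dot z_i&=Az_i+\kappa(\hat x_i-z_i),\\
d\check z_i&=A\check z_i\,dt+\kappa(dY_i-\check z_i\,dt),
\end{aligned} \tag{6}
$$

with all three states starting at $x_0$. Here $Y_i$ is the output of the link (3)–(5) for the signal $z_i$, with

$$
\gamma=\kappa,\qquad r=\kappa^{-2},\qquad u_i=(A+\kappa I)\check z_i. \tag{7}
$$

The neighbors of node $i$ reproduce $\check z_i$ from $Y_i$. The first line of (6) follows the high-gain filters of Kim et al. (2016) and Battilotti et al. (2020). The second line smooths the estimate before it is sent, a step motivated by Theorem 2(b).

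## 4. Main Results

We first consider a general network. Its state $X$ collects the plant, the node algorithms and the predictors, and $Y$ stacks the link outputs.

**Assumption 1.** The network satisfies

$$
dX=f(t,X)\,dt+dV+G\,dY,\qquad z_i=H_iX,\qquad u_i=U_iX, \tag{8}
$$

with constant matrices $G,H_i,U_i$. The initial state is $\mathcal F_0$-measurable, and $V$ is a continuous $\mathcal F_t$-adapted process. The possibly random map $f$ is $\mathcal F_t$-adapted, continuous in $t$ and uniformly Lipschitz in $X$. Moreover, $H_iV\equiv0$ and $H_iG=0$.

The last condition makes $z_i$ continuously differentiable, with $\dot z_i=H_if(t,X)$. The implementation is local whenever node $i$ can evaluate $z_i$ and $\dot z_i$, and $u_i$ is generated from $Y_i$ alone. This is the case for (6).

The following lemma is the key step. In it, $W$ is a fixed path.

**Lemma 1.** *Fix continuous functions $\psi,W:[0,T]\to\mathbb R^m$ and let $\beta=\sqrt{2\gamma}$. Let $\xi(0)$ have density $\varphi$, and let $\xi$ satisfy*

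$$
d\xi=(\gamma\xi-\psi)\,dt-\beta\,dW \tag{9}
$$

*between events, with events and resets given by (4) and (5). Then the number $K$ of events in $(0,T]$ is almost surely finite. Let $p_k$ and $q_k$, $0\le k\le K$, be the initial and final values of $\xi$ on the $K+1$ resulting segments of $[0,T]$, and define*

$$
\Lambda_T=\exp\Big(m\gamma T-\int_0^T\psi^\top\xi\,dt\Big)\prod_{k=0}^K\frac{\varphi(q_k)}{\varphi(p_k)}. \tag{10}
$$

*Then $\mathbb E[\Lambda_T\mathbf 1\{\xi(T)\in\mathcal D\}]=\int_{\mathcal D}\varphi$ for every Borel set $\mathcal D$.*

**Proof.** Along a solution of (9), the quantity

$$
e^{-\gamma t}\xi(t)+\int_0^te^{-\gamma s}(\psi\,ds+\beta\,dW)
$$

is constant. The integral is a Riemann-Stieltjes integral and is continuous in $t$. Hence the flow of (9) from $s$ to $t$ is affine, with determinant $e^{m\gamma(t-s)}$. Moreover, a solution that takes the value $p$ at some time is bounded by $c(1+\|p\|)$ on all of $[0,T]$.

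It follows from (4) that segment $k$, if it ends in an event, lasts at least $E_{k+1}/(c(1+\|p_k\|))$. The law of the norm under (5) does not depend on $\psi$. For $k\ge1$, these lower bounds are therefore terms of an i.i.d. positive sequence, whose sum diverges. Thus $K<\infty$.

A path with $K$ events is determined by $\tau_1<\dots<\tau_K$ and $p_0,\dots,p_K$. With $\psi_k=\psi(\tau_k)$, its density in these variables is

$$
\varphi(p_0)\prod_{k=1}^K\Big([-\psi_k^\top q_{k-1}]_+\,g_{\psi_k}(p_k)\Big)\exp\Big(-\int_0^T[-\psi^\top\xi]_+dt\Big).
$$

Multiply this by (10). Using (5) and $[-x]_++x=[x]_+$, we obtain

$$
e^{m\gamma T}\varphi(q_K)\prod_{k=1}^K\Big([\psi_k^\top p_k]_+\,g_{-\psi_k}(q_{k-1})\Big)\exp\Big(-\int_0^T[\psi^\top\xi]_+dt\Big). \tag{11}
$$

For fixed event instants, the change of variables from $(p_0,\dots,p_K)$ to $(q_0,\dots,q_K)$ has Jacobian $e^{m\gamma T}$, which absorbs the first factor.

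What remains of (11) is the path density of a process run backward in time. This process starts at time $T$ with density $\varphi$, follows (9) backward, jumps with intensity $[\psi^\top\xi]_+$, and is reset according to $g_{-\psi}$. By the argument above, it also has finitely many jumps. Its densities, summed over $K$ and integrated over $\{q_K\in\mathcal D\}$, therefore give $\int_{\mathcal D}\varphi$. ∎

**Theorem 1.** *Let Assumption 1 hold. Let each $Y_i$ be produced by the link (3)–(5), with parameters $\gamma_i,r_i>0$ and independent seeds. Then:*

*(a) Almost surely, there are finitely many events in every bounded interval.*

*(b) The processes $W_i(t)=r_i^{-1/2}\big(Y_i(t)-\int_0^tz_i\,ds\big)$ are independent Wiener processes, jointly independent of $\mathcal F_\infty$. Hence $X$, $Y$ and the exogenous variables have the same joint law as in the network (8) with independent white-noise links (2).*

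*(c) The number of events at node $i$ satisfies*

$$
\mathbb E\,e_i((0,T])=\frac1{\sqrt{4\pi\gamma_ir_i}}\int_0^T\mathbb E\|\dot z_i+\gamma_iz_i-u_i\|\,dt. \tag{12}
$$

**Proof.** Fix $T$. We construct the event-triggered network from the white-noise network by a change of measure.

Under a reference probability $\mathbb Q$, take three independent objects: the exogenous variables with their given law, a Wiener process $W=(W_1,\dots,W_N)$, and the collection $\Xi$ of all thresholds and variables used for draws. Solve (8) with $dY_i=z_i\,dt+\sqrt{r_i}\,dW_i$. This defines continuous processes $\psi_i$ that do not depend on $\Xi$. From $\psi_i$, $W_i$ and $\Xi$, construct $\xi_i$ and $\Lambda^i_t$ as in Lemma 1, and set $\Lambda_t=\prod_i\Lambda_t^i$.

Let $\mathcal H_t$ be the augmented filtration generated by $\mathcal F_\infty$, $\Xi$ and $W$ up to time $t$. The event instants are stopping times for this filtration. Between events, Itô's formula and (9) give

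$$
\beta_i\xi_i^\top dW_i-\tfrac12\beta_i^2\|\xi_i\|^2dt=-\tfrac12\,d\|\xi_i\|^2+(m_i\gamma_i-\psi_i^\top\xi_i)\,dt,
$$

where $m_i$ is the dimension of $z_i$. Summing over segments and nodes, and comparing with (10), we get

$$
\Lambda_t=\exp\sum_i\Big(\beta_i\int_0^t\xi_i^\top dW_i-\tfrac12\beta_i^2\int_0^t\|\xi_i\|^2ds\Big).
$$

Given $\mathcal F_\infty$ and $W$, the paths $\psi_i$ are fixed and the processes $\xi_i$ are independent. Lemma 1 therefore yields, for each $t\le T$,

$$
\mathbb E_{\mathbb Q}\big[\Lambda_t\mathbf 1\{\xi_i(t)\in\mathcal D\}\,\big|\,\mathcal F_\infty,W\big]=\int_{\mathcal D}\varphi. \tag{13}
$$

In particular $\mathbb E_{\mathbb Q}\Lambda_t=1$, so the positive local martingale $\Lambda$ is a martingale. Define $d\mathbb P=\Lambda_T\,d\mathbb Q$. By Girsanov's theorem, the processes

$$
b_i(t)=W_i(t)-\beta_i\int_0^t\xi_i\,ds
$$

form an $\mathcal H_t$-Wiener process on $[0,T]$ under $\mathbb P$. This process is independent of $\mathcal H_0$, and $\mathbb P=\mathbb Q$ on $\mathcal H_0$. Thus, under $\mathbb P$, the exogenous variables, $\Xi$ and the $b_i$ have the joint law prescribed in Section 3.1.

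Set $a_i=z_i+\sigma_i\xi_i$. Since $\beta_i^2=2\gamma_i$, equation (9) becomes

$$
d\xi_i=-(\gamma_i\xi_i+\psi_i)\,dt-\beta_i\,db_i.
$$

Using $\sigma_i\beta_i=2\gamma_i\sqrt{r_i}$ and $\sqrt{r_i}\beta_i=\sigma_i$, we see that $a_i$ and $Y_i$ satisfy (3). Rules (4) and (5) hold by construction.

The equations (3)–(5) and (8) have a pathwise unique solution. Indeed, between events they form a Lipschitz integral equation with continuous forcing, and each event and reset is determined by the past and by $\Xi$. Under $\mathbb P$, the process we have constructed is therefore the event-triggered network. It has finitely many events because $\mathbb P\ll\mathbb Q$, which proves (a).

Taking $t=T$ and $\mathcal D=\mathbb R^{m_i}$ in (13) shows that $\mathbb P$ and $\mathbb Q$ agree on the $\sigma$-field generated by $\mathcal F_\infty$ and $W$. Since $T$ is arbitrary, this proves (b).

Finally, (13) shows that under $\mathbb P$ the vector $\xi_i(t)$ is standard Gaussian and independent of $\mathcal F_\infty$ together with $W$ up to time $t$. It is therefore independent of $\psi_i(t)$. Rule (4) is the standard construction of a counting process with intensity $[-\psi_i^\top\xi_i]_+$, in the filtration that does not reveal unused thresholds. Hence

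$$
\mathbb E\,e_i((0,T])=\int_0^T\mathbb E[-\psi_i^\top\xi_i]_+\,dt=\frac1{\sqrt{2\pi}}\int_0^T\mathbb E\|\psi_i\|\,dt,
$$

which is (12). ∎

**Corollary 1.** *In Theorem 1, suppose that $X$ contains the state of the plant (1) and that $X(0)$ is Gaussian. Suppose also that $f$ is deterministic and linear in $X$, and that $V$ is a constant linear function of $(w,v_1,\dots,v_N)$. Then $(X,y,Y)$ is a Gaussian process. The Kalman-Bucy filter for (8) and (2) gives the exact conditional law of $x(t)$ given the past of $y_i$ and of $Y_j$, $j\in\mathcal N_i\cup\{i\}$.*

**Proof.** By Theorem 1(b), the network is a linear system driven by the Wiener process $(w,v,W)$. The listed signals are linear observations with nonsingular noise. The Kalman-Bucy theorem with correlated state and observation noises therefore applies (Liptser and Shiryaev, 2001, Chapter 10). ∎

**Remark 2.** The filter in Corollary 1 has the dimension of $X$, and it conditions on the reconstructed signals. The raw messages and the seeds may contain further information.

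**Remark 3.** The broadcast values can be replaced by finite bit strings. Let $\check z$ be a prediction of $z$ computed from $Y$. Let the seed contain, for each event, a list of independent vectors $\zeta_j$ with density proportional to $e^{-\|\zeta\|}$. The sender selects the new value of $a$ among the points $\check z+\sigma\zeta_j$ by rejection sampling and broadcasts its index. The density ratio is at most $c\exp(\|z-\check z\|/\sigma)$, with $c$ depending only on $m$. The index is geometric with this mean, so it takes $O(1+\|z-\check z\|/\sigma)$ bits on average. The event instants remain real-valued.

We now turn to the limits of exact links. The next lemma applies to every trigger and every receiver.

**Lemma 2.** *Consider an exact link without feedback, and let $z$ denote one component of its signal. Let $s\ge0$ and $h>0$, let $\zeta$ be an $\mathcal F_s$-measurable real variable, and set*

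$$
\theta=\frac1{\sqrt{rh}}\Big(\int_s^{s+h}z\,dt-\zeta\Big).
$$

*Then there is an $\mathcal F_s$-measurable $p\in[0,1]$ such that*

$$
\mathbb P\big(e((s,s+h])\ge1\,\big|\,\mathcal F_\infty\big)\ge|\Phi(\theta)-p|. \tag{14}
$$

**Proof.** In the chosen component, let

$$
D=Y(s+h)-Y(s),\qquad D'=\Psi(s+h,\vartheta,M_s)-\Psi(s,\vartheta,M_s).
$$

If no event occurs in $(s,s+h]$, then $D=D'$. Exactness gives $\mathbb P(D>\zeta\mid\mathcal F_\infty)=\Phi(\theta)$. The variable $D'$ is measurable with respect to $\sigma(\vartheta)\vee\mathcal F_s$, and $\vartheta$ is independent of $\mathcal F_\infty$. Hence $p=\mathbb P(D'>\zeta\mid\mathcal F_\infty)$ is $\mathcal F_s$-measurable. These two conditional probabilities differ by at most $\mathbb P(D\ne D'\mid\mathcal F_\infty)$. ∎

**Theorem 2.** *Let $r,T>0$, and let $z$ be a continuous $\mathcal F_t$-adapted signal on $[0,T]$.*

*(a) If $\mathbb E\|z(t)-z(s)\|\le L|t-s|^\alpha$ for some $L$ and some $\alpha\in(1/2,1]$, there is an exact link with $\mathbb E\,e((0,T])<\infty$.*

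*(b) Suppose that $dz=\mu\,dt+\Sigma\,dw$, where $w$ is an $\mathcal F_t$-Wiener process and $\mu,\Sigma$ are continuous and adapted. Unless $\Sigma\equiv0$ on $[0,T]$ almost surely, every exact link has $\mathbb E\,e((0,T])=\infty$.*

**Proof.** (a) The value $z(0)$ can be sent in the initial message, so assume that $z(0)=0$, and extend $z$ by zero to negative times. For $k\ge1$, let $\gamma_k=2^k$ and

$$
l_k(t)=\int_0^\infty\gamma_ke^{-\gamma_ks}z(t-s)\,ds.
$$

Then $\dot l_k=\gamma_k(z-l_k)$ and $\mathbb E\|z-l_k\|\le L\gamma_k^{-\alpha}$. Set $l_0=0$ and $z_k=l_k-l_{k-1}$. These signals are continuously differentiable and satisfy

$$
\dot z_1+\gamma_1z_1=\gamma_1z,\qquad \dot z_k+\gamma_kz_k=\gamma_{k-1}(z-l_{k-1})\quad(k\ge2).
$$

Send each $z_k$ through its own link (3)–(5), with an independent seed and with messages labeled by $k$. Use the parameter $\gamma_k$, the prediction $u_k=0$ and the intensity $r_k=r(1-\lambda)\lambda^{k-1}$, where $\lambda=2^{1/2-\alpha}<1$. Since $z_k(0)=0$, the initial states can be taken from the seed.

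By (12), the expected number of events of link $k$ is at most

$$
c\,\frac{2^{k(1-\alpha)}}{\sqrt{2^k\lambda^k}}=c\,\lambda^{k/2},
$$

which is summable. The receiver adds the outputs of all the links. Both $\sum_k\int_0^T\mathbb E\|z_k\|\,dt$ and $\sum_k\sqrt{r_k}$ are finite, so almost surely the sum converges uniformly to

$$
\int_0^tz\,ds+\sum_k\sqrt{r_k}\,W_k(t).
$$

Theorem 1, applied to finite subfamilies, shows that the $W_k$ are independent Wiener processes, jointly independent of $\mathcal F_\infty$. Since $\sum_kr_k=r$, the combined link is exact.

(b) Suppose that $\mathbb E\,e((0,T])<\infty$. Then $J(t)=\mathbb E[e((0,t])\mid\mathcal F_\infty]$ has a finite, nondecreasing, right-continuous version. Choose a component of $z$ whose row of $\Sigma$ does not vanish identically, and write $z$ and $\Sigma$ for this component and row. By continuity, the set $\{\Sigma(s)\ne0\}$ has positive measure for $ds\otimes\mathbb P$.

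Fix $s<T$ and apply Lemma 2 with $\zeta=hz(s)$. Continuity of $\mu$ and $\Sigma$ gives

$$
\theta_h=\frac h{\sqrt{3r}}\big(\Sigma(s)Z_h+o_h\big),\qquad Z_h=\frac{\sqrt3}{h^{3/2}}\int_s^{s+h}(w(t)-w(s))\,dt.
$$

Here $Z_h$ is standard Gaussian and $o_h\to0$ in probability. Choose $h_k\downarrow0$ such that $o_{h_k}\to0$ almost surely. Let $\varepsilon_k=1$ if the corresponding $p$ in (14) is at most $1/2$, and $\varepsilon_k=-1$ otherwise. Then

$$
J(s+h_k)-J(s)\ge\Phi(\varepsilon_k\theta_{h_k})-\tfrac12. \tag{15}
$$

Given $\mathcal F_s$, the signs $\varepsilon_k$ and the row $\Sigma(s)$ are fixed, and $w(s+\cdot)-w(s)$ is a Wiener process. Suppose that $\Sigma(s)\neq0$. For any level $\ell$, the event that $\varepsilon_k\Sigma(s)Z_{h_k}>\ell$ infinitely often has positive conditional probability, by the reverse Fatou lemma. This event depends only on the germ of the Wiener process at $s$. By Blumenthal's zero-one law, its conditional probability is one.

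Since $\theta_h\to0$ almost surely and $\Phi'(0)>0$, inequality (15) now gives

$$
\limsup_{h\downarrow0}\frac{J(s+h)-J(s)}h=\infty\quad\text{almost surely on }\{\Sigma(s)\ne0\}.
$$

By Fubini's theorem, with positive probability this holds on a set of times of positive Lebesgue measure. That is impossible, because a finite monotone function has a finite derivative almost everywhere. ∎

Thus fractional Brownian motion with any Hurst index above $1/2$ can be transmitted exactly with finitely many expected events, while a Wiener process cannot. For linear systems we can also determine the order of the event frequency. Define

$$
F^*(r)=\inf\ \limsup_{T\to\infty}\frac{\mathbb E\,e((0,T])}T,
$$

where the infimum is over all exact links with intensity $r$.

**Theorem 3.** *Let $z=Hx$ be an output of the plant in (1), where $A$ need not be stable. Suppose that its relative degree $d=\min\{k\ge1:HA^{k-1}B\ne0\}$ is finite.*

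*(a) If $d=1$, then $F^*(r)=\infty$ for all $r>0$.*

*(b) If $d\ge2$, there are constants $c_1,c_2>0$, depending only on $A,B,H$, such that*

$$
c_1r^{-1/(2d)}\le F^*(r)\le c_2r^{-1/(2d)},\qquad 0<r\le1.
$$

*The upper bound is attained by applying (3)–(5) to each component with a linear predictor.*

*(c) For every $d$ and $r$, no exact link has event instants independent of $\mathcal F_\infty$.*

**Proof.** Part (a) follows from Theorem 2(b).

For the lower bound in (b), take a row of $H$ with relative degree $d$, again denoted by $H$. Apply Lemma 2 with $\zeta=\mathbb E[\int_s^{s+h}z\,dt\mid\mathcal F_s]$. Then $\theta$ is independent of $\mathcal F_s$ and is a centered Gaussian variable with variance

$$
\rho^2=\frac1{rh}\int_0^h\Big\|\int_0^tHe^{A\tau}B\,d\tau\Big\|^2dt>0.
$$

The inner integral equals $HA^{d-1}B\,t^d/d!+O(t^{d+1})$, so $\rho^2\ge ch^{2d}/r$ for $h\le1$. Since $1/2$ is a median of $\Phi(\theta)$ and $p$ is independent of $\theta$,

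$$
\mathbb E|\Phi(\theta)-p|\ge\mathbb E\big|\Phi(\theta)-\tfrac12\big|=\frac{\arctan\rho}\pi.
$$

Summing (14) over consecutive intervals of length $h$ gives

$$
F^*(r)\ge\frac{\arctan\rho}{\pi h}. \tag{16}
$$

The choice $h=r^{1/(2d)}$ proves the lower bound.

For (c), suppose that the event instants are independent of $\mathcal F_\infty$. The left side of (14) is then deterministic. With the same $\zeta$, the right side has essential supremum at least $1/2$, because $\theta$ has full support and is independent of $p$. Hence $\mathbb P(e((0,h])\ge1)\ge1/2$ for every $h>0$. This contradicts the finiteness of $e((0,1])$.

It remains to prove the upper bound. Consider any row $H$, and let $\gamma=r^{-1/(2d)}\ge1$. Define the polynomials

$$
p(s)=\det(sI-A),\qquad q(s)=p(s)H(sI-A)^{-1}B,\qquad \chi(s)=(s+\gamma)^d(s+1)^{n-d}.
$$

Here $d\le n$ and $\deg q\le n-d$. With $\eta=(d+1)\gamma+n-d+\operatorname{tr}A$, the polynomial

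$$
k(s)=(s+\gamma)\chi(s)-(s+\eta)p(s)
$$

has degree at most $n-1$. Let $u$ be the output of the strictly proper filter $k/\chi$ driven by $dY$, with zero initial state. Assumption 1 holds, so the link is exact.

Write $\partial=d/dt$ and $\delta=\dot z+\gamma z-u$. For $t>0$ we have $p(\partial)z=q(\partial)\dot w$ in the sense of distributions, and therefore

$$
\chi(\partial)\delta=(\partial+\eta)q(\partial)\dot w-\sqrt r\,k(\partial)\dot W.
$$

Since $\chi$ is Hurwitz, the initial conditions contribute only a decaying transient. Both transfer functions are strictly proper because $d\ge2$. Hence, with $s=\mathrm i\omega$,

$$
\lim_{t\to\infty}\mathbb E\,\delta(t)^2=\frac1{2\pi}\int_{\mathbb R}\Big(\Big\|\frac{(s+\eta)q}\chi\Big\|^2+r\Big|\frac k\chi\Big|^2\Big)d\omega.
$$

As $|\eta|\le c\gamma$, the first transfer function is bounded by $c|s+\gamma|^{1-d}$. It contributes at most $c\gamma^{3-2d}=cr\gamma^3$.

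For the second, when $|\omega|\le\gamma$ the bound $|p|\le c|\chi|$ gives $|k/\chi|\le c\gamma$. When $|\omega|\ge\gamma$, note that the coefficient of $s^{n+1-j}$ in $k$ is $O(\gamma^j)$ and vanishes for $j=0,1$. This gives $|k/\chi|\le c\gamma^2/|\omega|$. The second contribution is thus also at most $cr\gamma^3$.

By (12), the event frequency is at most $c\sqrt{r\gamma^3}/\sqrt{\gamma r}=c\gamma$. Summing over the components completes the proof. ∎

We finally return to the distributed filter.

**Theorem 4.** *Let $\mathcal G$ be connected and undirected, $(A,C)$ detectable, $(A,B)$ stabilizable and $x(0)\sim\mathcal N(x_0,P)$. Consider the filter (6)–(7) with the links (3)–(5).*

*For every $\kappa>0$, the errors $x-\hat x_i$ form a zero-mean Gaussian process. The covariance of $x(t)-\hat x_i(t)$ is $P+\Delta_i(t)$, where $\Delta_i(t)\succeq0$ is a diagonal block of the solution of a Lyapunov differential equation. Moreover, there are constants $\kappa_0,c$, depending on the plant, the sensors and the graph, such that for all $\kappa\ge\kappa_0$, all $i$ and all $t\ge0$,*

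$$
\operatorname{tr}\Delta_i(t)\le\frac c\kappa,\qquad \mathbb E\,e_i((0,t])\le c\kappa t.
$$

*In particular, a sufficiently large budget of $F$ expected events per node and unit time gives an excess mean-square error $O(1/F)$.*

**Proof.** Assumption 1 holds. By Theorem 1, $dY_i=z_i\,dt+\kappa^{-1}dW_i$, with $W$ independent of the plant and the measurements. The centralized innovations $d\nu_i=dy_i-C_i\hat x\,dt$ are independent Wiener processes with covariances $R_i$, and they are independent of $W$.

Let $[Q_{ij}]$ be the Laplacian of $\mathcal G$, and write $d\bar\nu=\sum_jK_j\,d\nu_j$. The deviations $\delta_i=\hat x_i-\hat x$, $\varepsilon_i=z_i-\hat x$ and $\eta_i=\check z_i-\hat x$ start at zero and satisfy

$$
\begin{aligned}
d\delta_i&=(A-NK_iC_i)\delta_i\,dt-\sum_jQ_{ij}(\kappa\varepsilon_j\,dt+dW_j)+NK_i\,d\nu_i-d\bar\nu,\\
d\varepsilon_i&=A\varepsilon_i\,dt+\kappa(\delta_i-\varepsilon_i)\,dt-d\bar\nu,\\
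d\eta_i&=A\eta_i\,dt+\kappa(\varepsilon_i-\eta_i)\,dt+dW_i-d\bar\nu.
\end{aligned} \tag{17}
$$

This is a time-invariant linear system driven by Wiener processes. Its mean is zero, and its covariance solves a Lyapunov equation and is nondecreasing in $t$. The centralized error $x(t)-\hat x(t)$ is independent of the past measurements and $W$, and hence of $\delta_i(t)$. Together with Corollary 1, this proves the first claims, with $\Delta_i=\operatorname{cov}\delta_i$.

For the bounds, let $\bar\delta=N^{-1}\sum_i\delta_i$. The noises and the coupling cancel in the average, so

$$
\dot{\bar\delta}=A_c\bar\delta-\sum_iK_iC_i(\delta_i-\bar\delta). \tag{18}
$$

Let $q=(q^1,q^2,q^3)$ collect the vectors $\delta_i-\bar\delta$, $\varepsilon_i-\bar\delta$ and $\eta_i-\bar\delta$. It lies in the subspace where $\sum_iq^1_i=0$. The only term in its equation that depends on $\kappa$ is the drift $\kappa Mq$, with

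$$
Mq=\big(-(Q\otimes I)q^2,\ q^1-q^2,\ q^2-q^3\big).
$$

On this subspace, the eigenvalues of $M$ are $-1$ and the roots of $s^2+s+\lambda$, where $\lambda$ ranges over the positive eigenvalues of $Q$. Thus $M$ is Hurwitz there.

Choose $S_1,S_2\succ0$ with $A_c^\top S_1+S_1A_c=-I$ and $M^\top S_2+S_2M=-I$. The drift of $\bar\delta^\top S_1\bar\delta+q^\top S_2q$ is the sum of a constant independent of $\kappa$ and a quadratic form. For sufficiently large $\kappa$, this form is at most

$$
-\|\bar\delta\|^2-\kappa\|q\|^2+c\|\bar\delta\|\|q\|+c\|q\|^2\le-\tfrac12\|\bar\delta\|^2-\tfrac\kappa2\|q\|^2.
$$

Hence (17) is stable, and in its stationary regime $\mathbb E\|q\|^2\le c/\kappa$. Since (18) contains no noise, stationarity of $\bar\delta^\top S_1\bar\delta$ gives $\mathbb E\|\bar\delta\|^2\le c\,\mathbb E\|\bar\delta\|\|q\|$. It follows that $\mathbb E\|\bar\delta\|^2\le c/\kappa$ as well. Because the covariance is nondecreasing, both bounds hold at all times, and so $\operatorname{tr}\Delta_i(t)\le c/\kappa$.

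Finally,

$$
\dot z_i+\kappa z_i-u_i=A(\varepsilon_i-\eta_i)+\kappa(\delta_i-\eta_i)
$$

has mean norm at most $c\sqrt\kappa$. Since $\gamma r=1/\kappa$, formula (12) gives $\mathbb E\,e_i((0,t])\le c\kappa t$. ∎

## 5. Tracking Example

We evaluate the formulas for one axis of the tracking model of Perez-Salesa et al. (2023). This is a double integrator $\ddot z=\dot w$ with unit noise intensity, so $d=2$. Suppose that the sender knows the position and the velocity, and wants to provide its neighbors with a continuous position measurement of noise intensity $r$.

By Theorem 1, the ordinary Kalman-Bucy filter for position and velocity is exact for the reconstructed signal. Its stationary covariance is

$$
\begin{bmatrix}\sqrt2\,r^{3/4}&r^{1/2}\\ r^{1/2}&\sqrt2\,r^{1/4}\end{bmatrix}.
$$

Take $\gamma=r^{-1/4}$, and let $u$ be the estimate of $\dot z+\gamma z$ given by the stationary filter. The prediction error is Gaussian, with limiting mean zero and limiting variance $(2+2\sqrt2)r^{1/4}$. By (12), the event frequency is

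$$
F=\frac{\sqrt{1+\sqrt2}}\pi\,r^{-1/4}\approx0.495\,r^{-1/4}.
$$

In (16) we have $\rho^2=h^4/(20r)$, and the choice $h=2.5\,r^{1/4}$ gives $F^*(r)\ge0.12\,r^{-1/4}$. For every $r>0$, the link is therefore within a factor $4.2$ of the best exact link. For $r=0.01$, it reproduces the continuous measurement with about $1.56$ messages per unit time.

## 6. Conclusions

With shared randomness and ideal messages, event-triggered communication can reproduce white-noise links exactly, for continuously differentiable signals in networks with Lipschitz dynamics. For linear Gaussian networks, feeding the reconstructed signals to the corresponding Kalman-Bucy filter then involves no approximation. For a single link without feedback, we have identified the critical Hölder exponent and, for linear systems, the optimal order of the event frequency. For these systems, exactness also requires event instants that depend on the exogenous randomness.

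The mechanism does not enforce a minimum inter-event time, and it does not cover packet losses or delays. The constants in Theorem 4 depend on the graph and have not been optimized. Even for the double integrator, the exact value of $F^*(r)$ remains open.
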